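# A Short Proof of Asymptotic Normality for Debiased Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation assesses a new recommendation algorithm from existing logs, and a confidence interval says how far that assessment can be trusted. Narita, Yasui and Yata justified such intervals for the cross-fitted doubly robust estimator. They showed that it is asymptotically normal and that its variance can be estimated consistently, even when the environment changes with the sample size. Their argument uses four change-of-measure lemmas, a derivative calculation, and two general theorems on debiased machine learning. We prove the same result, under the same assumptions, from one identity, one second-moment calculation and one characteristic function. The proof uses no result from semiparametric theory or off-policy evaluation.

## 1 Introduction

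Bandit and reinforcement learning (RL) systems keep records of the actions they take and the rewards that follow. A designer would like to use these records to judge a policy that has never been deployed. The obstacle is that the recorded actions were selected by a different policy, which may itself be unknown.

Doubly robust estimators address this problem by combining importance weights with a model of future rewards. See [6] for bandits and [7, 9, 10, 14] for RL. Narita, Yasui and Yata [12] study a cross-fitted version. Their main theorem, Proposition 1, gives asymptotic normality and a consistent variance estimator. They prove it by reduction to Theorems 3.1 and 3.2 of Chernozhukov et al. [1] on Double/Debiased Machine Learning (DML).

**Method.** This paper gives a direct proof in three steps.

1. Move the nuisance functions a fraction $r$ of the way from the truth to a candidate. The bias of the score factors as $r\,g(r)$ with $g(0)=0$. This double zero gives unbiasedness and Neyman orthogonality together.
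2. Both conclusions depend only on the sum of the normalized scores and the sum of their squares. One second moment shows that estimating the nuisance functions has a negligible effect on this pair.
3. At the true nuisance functions, one characteristic function gives the joint limit of the pair.

**Scope.** We prove the full statement, including an unknown behavior policy, unbounded rewards and a growing state space. Beyond calculus and elementary probability, we use only Lévy's continuity theorem. The whole proof is in Appendices A and B. Section 4 credits its ingredients and compares it with earlier arguments.

## 2 Setup

The model, estimator and assumptions are those of [12].

### 2.1 Data Generating Process

A Markov decision process has a finite state space $\mathcal S$, a finite action space $\mathcal A$, an initial distribution $P_{S_0}$ and a transition kernel $P_S$. Its reward distribution $P_R(\cdot|s,a)$ has finite mean $\mu(s,a)$.

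A policy $\pi$ generates a trajectory $H=(S_0,A_0,R_0,\dots,S_T,A_T,R_T)$. First $S_0\sim P_{S_0}$. Then, given the past,

$$
A_t\sim\pi(\cdot|S_t),\qquad R_t\sim P_R(\cdot|S_t,A_t),\qquad S_{t+1}\sim P_S(\cdot|S_t,A_t).
$$

Write $H_t^{s,a}=(S_0,A_0,\dots,S_t,A_t)$.

The data $H_1,\dots,H_N$ are independent trajectories from a *behavior policy* $\pi_b$. Unmarked expectations refer to this policy. The decision process and the policies may depend on $N$, although the notation does not show it.

### 2.2 Prediction Target

Given an *evaluation policy* $\pi_e$ and a discount factor $\gamma\in[0,1]$, the target is

$$
V=\mathbb E_{H\sim\pi_e}\Big[\sum_{t=0}^T\gamma^tR_t\Big].
$$

For a function $h$ on $\mathcal S\times\mathcal A$, put $\bar h(s)=\sum_a\pi_e(a|s)h(s,a)$. Let $q_t(s,a)$ be the expected discounted reward from step $t$ onward when action $a$ is taken in state $s$ and $\pi_e$ is followed afterwards. With $q_{T+1}=0$, this definition gives

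$$
q_t(s,a)=\mu(s,a)+\gamma\sum_{s'}P_S(s'|s,a)\,\bar q_{t+1}(s'),\qquad V=\mathbb E[\bar q_0(S_0)].\tag{1}
$$

Throughout, *overlap* holds: $\pi_b(a|s)>0$ whenever $\pi_e(a|s)>0$. This is implicit in [12], where the importance weights are finite likelihood ratios. Remark 2 shows that it cannot be dropped.

## 3 Estimator and Its Properties

For a policy $\tilde\pi_b$, define the importance weights

$$
\tilde\rho_{-1}=1,\qquad \tilde\rho_t=\prod_{j=0}^t\frac{\pi_e(A_j|S_j)}{\tilde\pi_b(A_j|S_j)},
$$

where a product with a zero numerator is zero. A *candidate* $\tilde\eta=(\tilde\pi_b,\{\tilde q_t\}_{t=0}^T)$ consists of a policy and real functions $\tilde q_t$ on $\mathcal S\times\mathcal A$. Its weights must be almost surely finite, so that the following *score* is defined:

$$
\psi(H;\tilde\eta)=\sum_{t=0}^T\gamma^t\Big\{\tilde\rho_t\big(R_t-\tilde q_t(S_t,A_t)\big)+\tilde\rho_{t-1}\sum_a\pi_e(a|S_t)\tilde q_t(S_t,a)\Big\}.\tag{2}
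$$

The true candidate is $\eta=(\pi_b,\{q_t\}_{t=0}^T)$. For a fixed $K\ge2$, the estimator is built as follows.

1. Independently of the data, split $\{1,\dots,N\}$ into folds $I_1,\dots,I_K$ of size $n=N/K$.
2. For each $k$, fit a candidate $\hat\eta_k$ from the trajectories outside $I_k$.
3. Set $\hat\psi_i=\psi(H_i;\hat\eta_k)$ for $i\in I_k$, and compute

$$
\hat V_{\rm DML}=\frac1N\sum_{i=1}^N\hat\psi_i,\qquad \hat\sigma^2=\frac1N\sum_{i=1}^N(\hat\psi_i-\hat V_{\rm DML})^2.
$$

The proof relies on two features of this construction.

**A. Cross-Fitting.** Given everything used to fit $\hat\eta_k$, the trajectories in $I_k$ remain i.i.d. with their original law.

**B. Neyman Orthogonality.** For a candidate $\tilde\eta$, let

$$
f_{\tilde\eta}(r)=\mathbb E\big[\psi(H;\eta+r(\tilde\eta-\eta))\big],\qquad 0\le r\le1.
$$

Orthogonality means that $f_{\tilde\eta}'(0)=0$. Lemma 1 obtains this by factoring $f_{\tilde\eta}-V$, without computing the derivative of any weight.

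### 3.1 $\sqrt N$-consistency and Asymptotic Normality

Write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ and $\sigma=\|\psi(H;\eta)-V\|_2$.

**Assumption 1.** There are constants $c_0,c_1>0$ and $m>2$, independent of $N$, such that the following hold.

(a) $c_0\le\sigma^2<\infty$.

(b) There are nonrandom sets of candidates $\mathcal T_N\ni\eta$ with $\Pr(\hat\eta_k\in\mathcal T_N)\to1$ for each $k$, and

- (i) $\displaystyle\sup_{\tilde\eta\in\mathcal T_N}\|\psi(H;\tilde\eta)-V\|_m\le c_1$;
- (ii) $\displaystyle\varepsilon_N:=\sup_{\tilde\eta\in\mathcal T_N}\|\psi(H;\tilde\eta)-\psi(H;\eta)\|_2=o(1)$;
- (iii) $\displaystyle\lambda_N:=\sup_{\tilde\eta\in\mathcal T_N,\ 0<r<1}|f_{\tilde\eta}''(r)|=o(1/\sqrt N)$.

We write $\rightsquigarrow$ for weak convergence and $\stackrel p\to$ for convergence in probability.

**Proposition 1** (Narita, Yasui and Yata [12]). *Under Assumption 1,*

$$
\sqrt N\,\sigma^{-1}(\hat V_{\rm DML}-V)\rightsquigarrow\mathcal N(0,1)\qquad\text{and}\qquad\hat\sigma^2-\sigma^2\stackrel p\to0.
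$$

Appendix B gives the proof. It covers every sequence of environments satisfying Assumption 1, whether or not $\sigma$ converges.

**Remark 1.** The proof uses condition (b)(i) only at $\tilde\eta=\eta$. Its bounds involve neither $|\mathcal S|$, $|\mathcal A|$, $T$ nor the size of the weights, so all of these may grow with $N$ as long as Assumption 1 holds.

**Remark 2.** To see why overlap is needed, take $T=0$, one state and two actions, with rewards equal to $\pm1$ with equal probability. Let $\pi_e$ be uniform and let $\pi_b$ always choose action 1. Suppose every $\hat\eta_k$ has the true $\pi_b$ and assigns the values $0$ and $N^{-1/4}$ to actions 1 and 2. Along the segment from $\eta$, the score is $(R_0+rN^{-1/4})/2$. Assumption 1 therefore holds, but $\sqrt N(\hat V_{\rm DML}-V)$ diverges.

### 3.2 Contextual Bandits as a Special Case

The bandit corollary of [12] follows at once. Let $\sigma_R^2(s,a)$ be the variance of $P_R(\cdot|s,a)$.

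**Corollary 1.** *If $T=0$ and Assumption 1 holds, then Proposition 1 holds with*

$$
\sigma^2=\mathbb E\Big[\sum_{a:\,\pi_e(a|S_0)>0}\frac{\pi_e(a|S_0)^2}{\pi_b(a|S_0)}\sigma_R^2(S_0,a)+\big(\bar\mu(S_0)-V\big)^2\Big].
$$

Indeed, in this case

$$
\psi(H;\eta)-V=\frac{\pi_e(A_0|S_0)}{\pi_b(A_0|S_0)}\big(R_0-\mu(S_0,A_0)\big)+\big(\bar\mu(S_0)-V\big).
$$

The first term has mean zero given $(S_0,A_0)$, so the second moments of the two terms add.

## 4 Related Work

The closest work is [12], read together with the theorems of [1] that it invokes. It is the only earlier proof we know of under Assumption 1. The two arguments compare as follows.

| Task | Proof in [12] and [1] | This paper |
|---|---|---|
| Unbiasedness | Four change-of-measure lemmas | Identity (3) |
| Orthogonality | Differentiate the score, apply those lemmas, and regroup | Identity (3) |
| Effect of fitting on $\hat V_{\rm DML}$ | Separate empirical-process and bias terms | Second moment (5) |
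| Effect of fitting on $\hat\sigma^2$ | A further comparison of squared scores | Second moment (5) |
| Normal limit | Lindeberg–Feller theorem | Characteristic function (4) |
| Limit of the sample second moment | Two moment regimes, one using the von Bahr–Esseen inequality | Characteristic function (4) |

From [1] we keep two ideas: Taylor's theorem along a segment, and conditioning on the training folds. The theorems of [1] also treat general vector-valued scores and give remainder rates, which Proposition 1 does not require.

A second route begins with an exact product formula for the bias. Such formulas appear in [6] for bandits and in [4, Lemma 1] for general recursive problems. Ran, Shen and Guan [13, Appendix A.5] give a backward recursion for the bias, and Garriga et al. [8, Appendix E.3] deduce orthogonality from the quadratic order of an exact remainder. The related limit theorems in [3, 4, 10] are stated under product rates and bounds on the weights, so they do not yield Proposition 1 as they stand. Under Assumption 1 the exact remainder is unnecessary. Condition (b)(iii) already controls the curvature of the bias, and only its double zero remains to be shown.

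The individual devices used here have precedents:

- The two mean-zero terms in Lemma 1 are the control variates behind double robustness. Kallus and Uehara [10, Section 2.1] display both.
- The link between affine dependence on a nuisance function, double robustness and orthogonality is developed in [2].
- Variance consistency is commonly deduced from the mean squared error of the fitted scores, for example in [5].
- Lemma 2 is the classical characteristic-function proof of the central limit theorem, applied to a sum and a sum of squares together. Studying this pair jointly is standard for self-normalized sums [11].

Our contribution is to arrange these devices so that each of three short calculations does two of the tasks in the table.

## 5 Conclusion

The inference theorem of Narita, Yasui and Yata has a self-contained elementary proof. The decision process enters only through one identity for the score. Everything after that concerns a sum and a sum of squares, and treating them together gives asymptotic normality and variance consistency in a single argument.

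# Appendices

## A Lemmas

**Lemma 1.** *We have $\mathbb E[\psi(H;\eta)]=V$, and $|\mathbb E[\psi(H;\tilde\eta)]-V|\le\lambda_N/2$ for every $\tilde\eta\in\mathcal T_N$.*

*Proof.* Fix $N$ and $\tilde\eta\in\mathcal T_N$. Let $\eta_r=\eta+r(\tilde\eta-\eta)$, let $\rho_t^r$ be its weights, and put $d_t=\tilde q_t-q_t$. Substitute $q_t+rd_t$ into (2), and shift the index of the terms containing $\bar q_t$ by one:

$$
\begin{aligned}
\psi(H;\eta_r)=\bar q_0(S_0)&+\sum_{t=0}^T\gamma^t\rho_t^r\big\{R_t+\gamma\bar q_{t+1}(S_{t+1})-q_t(S_t,A_t)\big\}\\
&+r\sum_{t=0}^T\gamma^t\big\{\rho_{t-1}^r\bar d_t(S_t)-\rho_t^r\,d_t(S_t,A_t)\big\}.
\end{aligned}\tag{3}
$$

Here $\bar q_{T+1}(S_{T+1})$ is read as $0$.

By (1), $\bar q_0(S_0)$ has mean $V$, and each brace in the first sum has mean zero given $H_t^{s,a}$. Since $\rho_t^r$ is a function of $H_t^{s,a}$, the first sum has mean zero. Writing $g(r)$ for the mean of the second sum, we obtain

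$$
f_{\tilde\eta}(r)=V+r\,g(r).
$$

The function $g$ is smooth on $[0,1]$. It is a finite linear combination of weights along state-action paths of positive probability, and the denominators of each nonzero weight are convex combinations of positive numbers.

Moreover $g(0)=0$, because averaging over $A_t$ and using overlap gives

$$
\mathbb E\big[\rho_t^0\,d_t(S_t,A_t)\,\big|\,H_{t-1}^{s,a},S_t\big]=\rho_{t-1}^0\,\bar d_t(S_t).
$$

Hence $f_{\tilde\eta}(0)=V$ and $f_{\tilde\eta}'(0)=g(0)=0$. Taylor's theorem now gives $f_{\tilde\eta}(1)-V=f_{\tilde\eta}''(\xi)/2$ for some $\xi\in(0,1)$. ∎

The next lemma uses Lévy's continuity theorem [15, Theorem 2.13]: if the characteristic functions of random vectors $Y_N$ converge pointwise to that of a random vector $Y$, then $Y_N\rightsquigarrow Y$.

**Lemma 2.** *Fix $p\in(2,3]$. For each $N$, let $X_1,\dots,X_N$ be i.i.d. with $\mathbb EX_1=0$, $\mathbb EX_1^2=1/N$ and $\mathbb E|X_1|^p=o(1/N)$. Then $\sum_jX_j\rightsquigarrow\mathcal N(0,1)$ and $\sum_jX_j^2\stackrel p\to1$.*

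*Proof.* Fix $u,w\in\mathbb R$ and put $z=\mathrm iw-u^2/2$. The function

$$
e^{\mathrm i(ux+wx^2)}-1-\mathrm iux-zx^2
$$

is $O(|x|^3)$ for $|x|\le1$ and $O(x^2)$ for $|x|>1$. Its modulus is therefore at most a constant times $|x|^p$ on all of $\mathbb R$. By independence,

$$
\mathbb E\exp\Big(\mathrm iu\sum_jX_j+\mathrm iw\sum_jX_j^2\Big)=\Big(1+\frac{z+o(1)}N\Big)^N\longrightarrow e^{z}.\tag{4}
$$

The limit is the characteristic function of $(Z,1)$ with $Z\sim\mathcal N(0,1)$. Both claims follow, since weak convergence to a constant is convergence in probability. ∎

## B Proof of Proposition 1

Define random vectors $X,\hat X,D\in\mathbb R^N$ by

$$
X_i=\frac{\psi(H_i;\eta)-V}{\sigma\sqrt N},\qquad \hat X_i=\frac{\hat\psi_i-V}{\sigma\sqrt N},\qquad D=\hat X-X,
$$

and let $|\cdot|$ denote the Euclidean norm.

The $X_i$ are i.i.d. with second moment $1/N$, and they have mean zero by Lemma 1. For $p=\min(m,3)$, conditions (a) and (b)(i) give $\mathbb E|X_1|^p\le c_1^p(c_0N)^{-p/2}=o(1/N)$. Lemma 2 therefore yields $\sum_iX_i\rightsquigarrow\mathcal N(0,1)$ and $|X|\stackrel p\to1$.

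To transfer both limits to $\hat X$, set

$$
W_k=\Big(\sum_{i\in I_k}D_i\Big)^2+\sum_{i\in I_k}D_i^2.
$$

Let $\mathbb E_k$ denote expectation given the partition and $\hat\eta_k$. Under this conditioning, the $D_i$ with $i\in I_k$ are i.i.d. On the event $\{\hat\eta_k\in\mathcal T_N\}$, condition (b)(ii) and Lemma 1 give, for any $i\in I_k$,

$$
\mathbb E_kW_k=2n\,\mathbb E_k[D_i^2]+n(n-1)(\mathbb E_kD_i)^2\le\frac{2\varepsilon_N^2+N\lambda_N^2/4}{c_0}=:\delta_N.\tag{5}
$$

Conditions (b)(ii) and (b)(iii) imply $\delta_N\to0$. By the conditional Markov inequality, for every $x>0$,

$$
\Pr(W_k>x)\le\Pr(\hat\eta_k\notin\mathcal T_N)+\delta_N/x\longrightarrow0.
$$

Since $K$ is fixed, summing over the folds gives $\sum_iD_i\stackrel p\to0$ and $|D|\stackrel p\to0$. Slutsky's lemma and the triangle inequality then give $\sum_i\hat X_i\rightsquigarrow\mathcal N(0,1)$ and $|\hat X|\stackrel p\to1$. Consequently,

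$$
\frac{\sqrt N(\hat V_{\rm DML}-V)}{\sigma}=\sum_i\hat X_i\rightsquigarrow\mathcal N(0,1),\qquad \frac{\hat\sigma^2}{\sigma^2}=|\hat X|^2-\frac1N\Big(\sum_i\hat X_i\Big)^2\stackrel p\to1.
$$

Finally, $\sigma\le c_1$ by (b)(i), so $\hat\sigma^2-\sigma^2\stackrel p\to0$. ∎
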